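# Sharp Minimax Comparisons of Positive-Negative, Positive-Unlabeled, and Negative-Unlabeled Learning with Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Given enough *unlabeled* (U) data, can a learner discard its *negative* (N) or *positive* (P) data and still beat PN learning? Niu et al. (2016a) answered "almost always" by comparing upper bounds. We prove a stronger conclusion for the actual worst-case errors, using the double hinge loss and hyperplanes of large dimension and radius. An explicit convex PU or NU learner asymptotically beats *every* PN learner that outputs such a hyperplane, unless both the classes and the labeled samples are balanced. If the class prior is at most 1/3, PU learning wins at every ratio of the labeled sample sizes. The thresholds are sharp.

## 1. Introduction

PU learning trains a binary classifier from P and U data, and NU learning is its mirror image. Niu et al. (2016a, Theorem 1) compared both with PN learning under symmetric losses. Let $\pi$ be the class prior, let $n_+$ and $n_-$ be the labeled sample sizes, and put
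$$\rho=\frac{(1-\pi)^2n_+}{\pi^2n_-}.$$
With unlimited U data, their PU bound is smaller than their PN bound if $\rho>1$, and their NU bound is smaller if $\rho<1$. Niu et al. (2016b) also give the criterion for finitely many U data. These comparisons leave open whether the errors themselves are ordered, and whether a better PN learner could reverse the order.

Later work reduces the variance of risk estimators (Sakai et al., 2017; Hirose et al., 2026), corrects their sign (Kiryo et al., 2017), or gives PU lower bounds up to constant or logarithmic factors (Coudray et al., 2023; Mansouri & Ben-David, 2025). The three errors have the same order, so comparing them requires leading constants. Kontorovich & Pinelis (2019) studied such constants for supervised learning with the zero-one loss.

In this paper, we find the leading constants for norm-bounded hyperplanes and a family of convex losses, up to a factor that tends to one as the radius grows. The family includes the *double hinge loss* of du Plessis et al. (2015). For large dimension and radius, our main results are as follows:

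- With the double hinge loss, the test of Niu et al. selects a learner whose worst-case error is below the PN minimax error. Their exceptional curve $\rho=1$ shrinks to the single point $\pi=1/2$, $\rho=1$ (Theorem 1).
- The exact threshold for PU learning is $\rho>\Gamma(\pi)$, where $\Gamma\le1$ is explicit and vanishes for $\pi\le1/3$ (Theorem 1 and Comparison 2).
- The minimax errors are also determined when the U sample is comparable in size to the labeled ones (Theorem 2 and Comparison 1).
- For another convex loss there is no exception at all (Comparison 4).

Like Niu et al., we take $\pi$ as known, and PU and NU learning receive no extra labels. Our hypotheses differ from theirs in two ways. The losses are convex rather than symmetric. Also, our lower bounds need a rich class of hyperplanes, whereas their upper bounds need only a condition on the Rademacher complexity. We make no claim about the ramp loss.

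Sections 2 and 3 introduce the settings and estimators. Section 4 states two main results, Section 5 gives the bounds and comparisons behind them, and Section 6 contains the proofs.

## 2. Problem Settings

Let $(X,Y)$ be an input and a label $Y=\pm1$, with $\pi=P(Y=+1)\in(0,1)$. Write $p_+$ and $p_-$ for the class-conditional distributions, $\mathbb E_\pm$ for expectation given $Y=\pm1$, and $p=\pi p_++(1-\pi)p_-$. The samples $\mathcal X_+,\mathcal X_-,\mathcal X_{\rm u}$ are independent and consist of $n_+,n_-,n_{\rm u}$ independent draws from $p_+,p_-,p$. A setting $s\in\{{\rm pn},{\rm pu},{\rm nu}\}$ provides the two samples in its name. Put
$$v_+=\pi^2/n_+,\qquad v_-=(1-\pi)^2/n_-,\qquad \bar y=(1+y)/2 .$$

We use the hyperplane class in Eq. (12) of Niu et al. (2016a), rescaled so that the features have norm at most one:
$$\mathcal G=\{x\mapsto\langle w,\phi(x)\rangle:\ \|w\|\le B\},\qquad \|\phi(x)\|\le1 .$$
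Here $\phi$ maps into a separable Hilbert space $\mathcal H$, and $B$ is their $C_wC_\phi$. We call $\phi$ *$d$-rich* if its range contains the unit ball of a $d$-dimensional subspace. The linear model on the unit ball of $\mathbb R^d$ is an example.

For a loss $\ell$, let $R(w)=\mathbb E\,\ell(\langle w,\phi(X)\rangle,Y)$, and let $w^*$ minimize $R$ over the ball. A *learner* is any measurable, possibly randomized, map from the available samples into the ball. Its *worst-case error* and the *minimax error* of setting $s$ are
$$W(\hat w)=\sup_{p_+,p_-}\mathbb E[R(\hat w)-R(w^*)],\qquad \mathcal M_s=\inf_{\hat w\text{ in setting }s}W(\hat w).$$

## 3. Unbiased Estimators to the Risk

Let $\ell(t,y)=\psi(yt)$, where $\psi$ is convex and *linear-odd*:
$$\psi(t)-\psi(-t)=-t .$$
With $\Psi(t)=\psi(-t)$, this gives $\ell(t,y)=\Psi(t)-\bar yt$. The resulting convex PU estimator is due to du Plessis et al. (2015); see also Patrini et al. (2016). Below, $g=\langle w,\phi(\cdot)\rangle$ and $\widehat{\mathbb E}_a$ is the average over $\mathcal X_a$.

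### 3.1. PN learning

Weighting the two labeled samples by their priors gives
$$\widehat R_{\rm pn}(w)=\pi\widehat{\mathbb E}_+[\Psi(g)-g]+(1-\pi)\widehat{\mathbb E}_-[\Psi(g)].$$

### 3.2. PU and NU learning

The nonlinear part of the loss does not involve the label, so U data can estimate it:
$$\widehat R_{\rm pu}(w)=\widehat{\mathbb E}_{\rm u}[\Psi(g)]-\pi\widehat{\mathbb E}_+[g],\qquad
\widehat R_{\rm nu}(w)=\widehat{\mathbb E}_{\rm u}[\Psi(g)-g]+(1-\pi)\widehat{\mathbb E}_-[g].$$
All three estimators are unbiased and convex in $w$.

### 3.3. On the loss function

Call a convex linear-odd $\psi$ *polygonal* if it has finitely many affine pieces, has no kink at $0$, and vanishes exactly on $[1,\infty)$. All losses below are polygonal. Then $\Psi(t)=0$ for $t\le-1$ and $\Psi(t)=t$ for $t\ge1$. All slopes of $\Psi$ lie in $[0,1]$, and $\Psi'(0)=1/2$. Since $\psi$ is convex and $\psi'(0)<0$, it is classification-calibrated (Bartlett et al., 2006).

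The main example is the double hinge loss
$$\psi_{\rm dh}(t)=\max\{-t,\ (1-t)/2,\ 0\}.$$

## 4. Main Results

Call the law of a triple $(Y,T,Q)$ *admissible* if $P(Y=+1)=\pi$, $T$ is bounded, $Q\in\partial\Psi(T)$, and
$$\mathbb E[(Q-\bar Y)T]\le0. \tag{1}$$
Here $T$ represents the score of the optimal hyperplane, and (1) is a first-order optimality condition. Taking suprema over admissible laws, define
$$\begin{aligned}
V_{\rm pn}&=\sup\{v_+\mathbb E_+(1-Q)^2+v_-\mathbb E_-Q^2\},\\
V_{\rm pu}&=\sup\{v_++\mathbb EQ^2/n_{\rm u}\},\\
V_{\rm nu}&=\sup\{v_-+\mathbb E(1-Q)^2/n_{\rm u}\}.
\end{aligned}\tag{2}$$
Our learners are regularized empirical risk minimizers:
$$\hat w_s=\arg\min_{\|w\|\le B}\Big\{\widehat R_s(w)+\frac{\sqrt{V_s}}{2B}\|w\|^2\Big\}.$$
Finally, let
$$\Gamma(\pi)=\begin{cases}0,&0<\pi\le1/3,\\ 3-1/\pi,&1/3\le\pi\le1/2,\\ 3(1-\pi)/(2-\pi),&1/2\le\pi\le2/3,\\ 1/(2\pi),&2/3\le\pi<1.\end{cases}$$

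**Theorem 1 (Main result 1).** *Use the double hinge loss, and fix $\pi\in(0,1)$ and $\rho\in(0,\infty)$. There is $B_0(\pi,\rho)$ such that the following holds for every fixed $B>B_0$. Consider any sequence of problems with $d$-rich feature maps in which*
$$d,n_+,n_-\to\infty,\qquad v_-/v_+\to\rho,\qquad (n_++n_-)/n_{\rm u}\to0 .$$

*(a) If $\rho>\Gamma(\pi)$, then $\limsup W(\hat w_{\rm pu})/\mathcal M_{\rm pn}<1$. If $1/\rho>\Gamma(1-\pi)$, then $\limsup W(\hat w_{\rm nu})/\mathcal M_{\rm pn}<1$.*

*(b) At least one of these two conditions holds, unless $\pi=1/2$ and $\rho=1$.*

*(c) The thresholds cannot be lowered. Suppose also that $\dim\mathcal H=o(\sqrt{n_+}/\ln n_+)$. If $\rho<\Gamma(\pi)$, then $\liminf\mathcal M_{\rm pu}/W(\hat w_{\rm pn})>1$. The same holds for NU learning if $1/\rho<\Gamma(1-\pi)$.*

**Theorem 2 (Main result 2).** *Fix a polygonal loss, $\pi$, $B>1$, and a setting $s$. Let $n$ be the smaller of its two sample sizes. Along any sequence of problems with $d$-rich feature maps and $d,n\to\infty$,*
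$$\mathcal M_s\ \ge\ (1-o(1))\,\frac{B-1}{2}\sqrt{V_s}. \tag{3}$$
*Moreover,*
$$\mathcal M_s\ \le\ W(\hat w_s)\ \le\ (1+o(1))\,\frac B2\sqrt{V_s} \tag{4}$$
*if $\dim\mathcal H=o(\sqrt n/\ln n)$. No bound on the dimension is needed in (4) if $s={\rm pu}$ and $n_+/n_{\rm u}\to0$, or if $s={\rm nu}$ and $n_-/n_{\rm u}\to0$.*

Theorem 1(a) compares one explicit learner with the infimum over all PN learners. No other regularizer, weighting, or algorithm for choosing a member of $\mathcal G$ from PN data can therefore reverse the conclusion.

The mechanism is visible in (2). For the double hinge loss, up to a third of the data can lie on the steepest piece of the loss at the optimum. PN learning pays for their large gradients with its labeled samples. PU learning uses its labels only to estimate a linear term, whose noise does not depend on which piece the data occupy.

## 5. Technical Details: Theoretical Comparisons based on Minimax Bounds

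### 5.1. Upper bounds

The constant $1/2$ comes from an elementary lemma. It follows the familiar analysis of regularized minimization (e.g., Shalev-Shwartz et al., 2010), keeping the negative quadratic term.

**Lemma 3.** *Let $\widehat R$ be a random convex function, let $\sigma>0$, and let $\hat w$ minimize $\widehat R(w)+\sigma\|w\|^2/(2B)$ over the ball. Suppose that*
$$(R-\widehat R)(\hat w)-(R-\widehat R)(w^*)=\langle Z,\hat w-w^*\rangle+\Delta,$$
*where $\mathbb EZ=0$ and $\mathbb E\|Z\|^2\le\sigma^2$. Then $\mathbb E[R(\hat w)-R(w^*)]\le B\sigma/2+\mathbb E\Delta$.*

**Theorem 4.** *For $s\in\{{\rm pu},{\rm nu}\}$, every feature map, and all sample sizes,*
$$W(\hat w_s)\le\frac B2\sqrt{V_s}+\frac{2B}{\sqrt{n_{\rm u}}}.$$

**Theorem 5.** *Let $\dim\mathcal H<\infty$, and let $n$ be the smaller sample size of any setting $s$. For every $\varepsilon\in(0,1)$,*
$$(1-\varepsilon)W(\hat w_s)\le\frac B2\sqrt{V_s}+\frac Bn\Big(2+\frac{\dim\mathcal H\cdot\ln(3n)}{\varepsilon}\Big).$$

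### 5.2. Lower bounds

To match the constant, we use a random spherical code whose rate is just above the capacity of a Gaussian channel.

**Lemma 6.** *For every $\varepsilon>0$ there are an integer $D$ and a finite set $\mathcal C$ of unit vectors in $\mathbb R^D$, all with $\|c\|_\infty\le\varepsilon$, having the following property. If $c$ is uniform on $\mathcal C$ and $\zeta\sim N(\sqrt D\,c,I_D)$, then every estimator $\hat c(\zeta)$ with values in $\operatorname{conv}\mathcal C$ satisfies*
$$\mathbb E\langle\hat c,c\rangle\le\tfrac12+\varepsilon .$$

The ideas behind this lemma are classical. They are Shannon's (1959) analysis of spherical codes, and the fact that above capacity a random code is estimated like a Gaussian signal (Merhav et al., 2010). We give a direct proof of the form needed here.

**Theorem 7.** *The lower bound (3) holds under the assumptions stated for it in Theorem 2.*

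The proof spends a small part of the distribution on many kinks of the loss, which confine every good hyperplane to the convex hull of the code. Feldman (2016) also combined codes and piecewise linear functions, in lower bounds for empirical risk minimization.

### 5.3. Comparisons

Write $M=YT$ and $U=|Q-\bar Y|$. Then admissibility means $-U\in\partial\psi(M)$ and $\mathbb E[UM]\ge0$. The PN objective in (2) is $v_+\mathbb E_+U^2+v_-\mathbb E_-U^2$.

**Comparison 1.** For the double hinge loss,
$$V_{\rm pu}=v_++\frac{1+\pi}{2n_{\rm u}},\qquad V_{\rm nu}=v_-+\frac{2-\pi}{2n_{\rm u}}, \tag{5}$$
$$V_{\rm pn}=\max\Big\{\frac{1+3\gamma_+}4v_++\frac{1+3\gamma_-}4v_-:\ \gamma_\pm\in[0,1],\ \pi\gamma_++(1-\pi)\gamma_-\le\frac13\Big\}. \tag{6}$$

To prove (6), put $G=\max\{0,4U^2-1\}/3\in[0,1]$, so that $U^2\le(1+3G)/4$. We also have $UM\le(1-3G)/2$:

- If $U\le1/2$, this holds because $U>0$ forces $M\le1$.
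- If $U>1/2$, then $M\le-1$, and $UM\le-U\le1-2U^2=(1-3G)/2$.

Hence $\mathbb EG\le1/3$, and taking $\gamma_\pm=\mathbb E_\pm G$ gives the upper bound. It is attained by placing a fraction $\gamma_\pm$ of each class at $(M,U)=(-1,1)$ and the rest at $(1,1/2)$.

To prove (5), consider $Q^2-(Q-\bar Y)T/2$.

- For $Y=+1$, it is at most $Q^2+(1-Q)/2\le1$, because $Q<1$ forces $T\le1$.
- For $Y=-1$, it is at most $1/2$, because $Q>0$ forces $T\ge-1$ and $Q>1/2$ forces $T\ge1$.

By (1), $\mathbb EQ^2\le(1+\pi)/2$. Equality holds if all positives and a third of the negatives have $(T,Q)=(1,1)$, and the other negatives have $(-1,1/2)$. The NU formula follows by exchanging the labels.

Thus, for large $B$ and under the dimension conditions of Theorem 2, comparing (5) with (6) decides the winner with finitely many U data. For example, let $n_+=\pi N$ and $n_-=(1-\pi)N$ with $\pi<1/2$. Then $V_{\rm pn}=1/(2N)$, and the threshold for PU learning is
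$$n_{\rm u}>\frac{1+\pi}{1-2\pi}\,N .$$
At $\pi=0.3$ this is $3.25N$. The criterion of Niu et al. (2016b), for their bounds and losses, asks for about $12N$. □

**Comparison 2.** By (6), $V_{\rm pn}-v_+$ has the sign of
$$\frac{v_-}{v_+}-\min_{\gamma}\frac{3(1-\gamma_+)}{1+3\gamma_-},$$
where the minimum is over the feasible set in (6). The fraction is nonincreasing in both variables, so its minimum is attained on the segment $\pi\gamma_++(1-\pi)\gamma_-=1/3$. As a ratio of affine functions, it is minimized at an endpoint of that segment.

- The endpoint with the largest $\gamma_+$ gives $0$ if $\pi\le1/3$, and $3-1/\pi$ otherwise.
- The other endpoint gives $3(1-\pi)/(2-\pi)$ if $\pi\le2/3$, and $1/(2\pi)$ otherwise.

The first value is at most one exactly when $\pi\le1/2$, and the second exactly when $\pi\ge1/2$. The minimum is therefore $\Gamma(\pi)$. □

**Comparison 3.** The radius need not be enormous. In the regime of Theorem 1, taking $\gamma_\pm=1/3$ in (6) and applying Theorem 2 gives, for every $B>1$,
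$$\limsup\frac{W(\hat w_{\rm pu})}{\mathcal M_{\rm pn}}\le\frac B{B-1}\sqrt{\frac2{1+\rho}} .$$
If one class has prior at most $1/3$, setting its $\gamma$ to one gives $V_{\rm pn}\ge\frac54\min\{v_+,v_-\}$. Since $\frac{10}9\sqrt{4/5}<1$, any $B\ge10$ then makes one of PU and NU learning win at every $\rho$. □

**Comparison 4.** The last exception depends on the loss. For $0<\epsilon<1/2$, consider the polygonal loss
$$\psi_\epsilon(t)=(1-2\epsilon)\epsilon^2\psi_{\rm dh}(t/\epsilon^2)+2\epsilon\,\psi_{\rm dh}(t).$$
In each class, put mass $1-\epsilon$ at $(M,U)=(-\epsilon^2,1-\epsilon)$ and mass $\epsilon$ at $(1,\epsilon)$. This law is admissible, so $V_{\rm pn}\ge(1-\epsilon)^3(v_++v_-)$.

In the regime of Theorem 1, Theorem 2 now has two consequences. With $\epsilon=0.1$ and $B\ge6$, one of PU and NU learning wins for *every* $\pi$ and $\rho$, since $(6/5)^2<2(0.9)^3$. For any given $\rho$, *both* win when $\epsilon$ is small and $B$ is large. □

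### 5.4. On the function class

Theorem 4 covers every bounded kernel. A lower bound needs some richness assumption, since all errors vanish when $\phi=0$. For PN learning, we have not proved the upper bound (4) in unrestricted dimension. That bound is not used to show that PU or NU learning wins.

Our hard distributions have finite support. In the linear model they can be given densities by replacing $X$ with $(1-t)X+tX'$, where $X'$ is independent and uniform on the ball. This adds no information and changes every risk by at most $2Bt$. Letting $t\to0$ preserves the lower bounds.

## 6. Proofs

**Proof of Lemma 3.** Let $\lambda=\sigma/B$ and $e=\hat w-w^*/2$. Compare $\hat w$ with $\hat w+t(w^*-\hat w)$, use convexity, and let $t\downarrow0$. This gives
$$\widehat R(\hat w)-\widehat R(w^*)\le\lambda\langle\hat w,w^*-\hat w\rangle=\lambda\big(\|w^*\|^2/4-\|e\|^2\big).$$
Consequently,
$$R(\hat w)-R(w^*)\le\frac{\lambda B^2}4+\big(\langle Z,e\rangle-\lambda\|e\|^2\big)-\frac12\langle Z,w^*\rangle+\Delta .$$
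The bracket is at most $\|Z\|^2/(4\lambda)$. Taking expectations proves the claim. □

**Proof of Theorem 4.** By symmetry it suffices to treat PU learning. Apply Lemma 3 with $\sigma^2=V_{\rm pu}$ and $Z=\pi(\widehat{\mathbb E}_+\phi-\mathbb E_+\phi)$, so that $\mathbb E\|Z\|^2\le v_+\le\sigma^2$. Then $\Delta=K(\hat w)-K(w^*)$, where
$$K(w)=(\mathbb E_p-\widehat{\mathbb E}_{\rm u})\Psi(\langle w,\phi\rangle).$$
We have $\mathbb EK(w^*)=0$. Since $\Psi$ is 1-Lipschitz, symmetrization and contraction bound $\mathbb E\sup_wK(w)$ by twice the Rademacher complexity of $\mathcal G$. That complexity is at most $B/\sqrt{n_{\rm u}}$ (Mohri et al., 2012). □

**Proof of Theorem 5.** There is a subgradient $\nabla\in\partial R(w^*)$ such that $\langle\nabla,w-w^*\rangle\ge0$ on the ball. In finite dimension, a subgradient of a finite expectation of convex functions is the expectation of a measurable selection of subgradients (Bertsekas, 1973). Thus
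$$\nabla=\mathbb E[(q(X)-\bar Y)\phi(X)],\qquad q(x)\in\partial\Psi(\langle w^*,\phi(x)\rangle).$$
Taking $w=0$ shows that $(Y,\langle w^*,\phi(X)\rangle,q(X))$ is admissible.

Define the remainder
$$f_w(x)=\Psi(\langle w,\phi(x)\rangle)-\Psi(\langle w^*,\phi(x)\rangle)-q(x)\langle w-w^*,\phi(x)\rangle .$$
It lies in $[0,2B]$ and is 1-Lipschitz in $w$. With $F(w)=\mathbb E_pf_w$,
$$R(w)-R(w^*)=\langle\nabla,w-w^*\rangle+F(w)\ge F(w). \tag{7}$$
Likewise, $\widehat R_s(w)-\widehat R_s(w^*)=\langle\widehat\nabla,w-w^*\rangle+\widehat F(w)$, where $\widehat\nabla$ is the empirical subgradient formed with $q$. Put $Z=\nabla-\widehat\nabla$. Then $\mathbb EZ=0$, and independence together with (2) gives $\mathbb E\|Z\|^2\le V_s$.

In each setting, $\widehat F(w)$ is an unbiased average of independent values of $f_w$, with nonnegative weights that sum to one and are at most $1/n$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $f_w^2\le2Bf_w$,
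$$\mathbb E\exp\{t(F(w)-\widehat F(w))\}\le\exp\{t^2BF(w)/n\},\qquad t>0.$$
At $t=\varepsilon n/B$ this says that $\mathbb E\exp\{t((1-\varepsilon)F(w)-\widehat F(w))\}\le1$.

The ball has a $(B/n)$-net of size at most $(3n)^{\dim\mathcal H}$, and $(1-\varepsilon)F-\widehat F$ is 2-Lipschitz. Jensen's inequality on the net gives
$$\mathbb E\sup_w\{(1-\varepsilon)F(w)-\widehat F(w)\}\le\frac Bn\Big(2+\frac{\dim\mathcal H\cdot\ln(3n)}\varepsilon\Big).$$
Apply Lemma 3 with $\Delta=(F-\widehat F)(\hat w_s)$. By (7), $\Delta$ is at most this supremum plus $\varepsilon(R(\hat w_s)-R(w^*))$. Rearranging completes the proof. □

**Proof of Lemma 6.** We first ignore the condition on $\|c\|_\infty$. Fix $\delta>0$ and let $D\to\infty$. Draw $N=\lceil2^{D/2}e^{2\delta D}\rceil$ independent uniform unit vectors $c_1,\dots,c_N$. Let $I$ be a uniform index and $\zeta=\sqrt D\,c_I+z$, where $z$ is standard Gaussian. Then $\|z\|^2/D\to1$ and $\|\zeta\|^2/D\to2$ in probability.

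*The index cannot be recovered.* Let $L_i$ be the density ratio of $N(\sqrt D\,c_i,I_D)$ to $N(0,2I_D)$ at $\zeta$. We have
$$\ln L_I=\tfrac D2\ln2-\tfrac12\|z\|^2+\tfrac14\|\zeta\|^2=\tfrac D2\ln2+o_P(D).$$
Put $L=2^{D/2}e^{\delta D}$. Changing measure on $\{L_I\le L\}$ shows that every randomized guess $\hat I$ based on the code and $\zeta$ satisfies
$$P(\hat I=I)\le P(L_I>L)+L/N\to0 .$$
Let $\beta_i\propto\exp(\sqrt D\langle c_i,\zeta\rangle)$ be the posterior probabilities of the indices. Drawing $\hat I$ from them shows that $\mathbb E\beta_I\to0$.

*Components along $\zeta$.* Let $e=\zeta/\|\zeta\|$. Then $\langle c_I,e\rangle^2\to1/2$ in probability. Every other codeword is independent of $e$ and obeys the spherical cap bound
$$P(|\langle c_i,e\rangle|\ge t)\le(1-t^2)^{(D-1)/2}.$$
Take $1-t^2=e^{-6\delta}/2$. The union bound over the codewords is then $O(e^{-\delta D})$, so
$$\mathbb E\max_i\langle c_i,e\rangle^2\le\tfrac12+3\delta+o(1).$$

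*Components orthogonal to $\zeta$.* Denote these by $\perp$, and let $m=\sum_i\beta_ic_i$ be the posterior mean. Given $I$, $c_I$ and $\zeta$, reversing the sign of $c_i^\perp$ for one $i\ne I$ changes neither the law of the code nor the posterior probabilities. Hence
$$\mathbb E\|m^\perp\|^2=\mathbb E\langle c_I^\perp,m^\perp\rangle=\mathbb E\big[\beta_I\|c_I^\perp\|^2\big]\to0 .$$

Given the code and $\zeta$, the best estimator in the convex hull has conditional correlation $\max_i\langle c_i,m\rangle$. This is at most $\max_i\langle c_i,e\rangle^2+\|m^\perp\|$, whose expectation is at most $\frac12+3\delta+o(1)$. For small $\delta$ and large $D$, some realization $\mathcal C_0$ of the code therefore has the required bound.

Finally, take $\mathcal C=k^{-1/2}\mathcal C_0^{\,k}\subset\mathbb R^{Dk}$ with $k\ge\varepsilon^{-2}$. Its coordinates are at most $\varepsilon$ in absolute value. Its estimation problem consists of $k$ independent copies of the problem for $\mathcal C_0$, and its correlation is the average of theirs. □

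**Proof of Theorem 7.** Fix $\varepsilon\in(0,1/4)$ and $\kappa\in(1,B)$. By passing to subsequences, we may assume that the ratio of the two sample sizes converges in $[0,\infty]$.

*Step 1: a finite, balanced law.* The objective in (2) is linear in the two inverse sample sizes, with bounded coefficients. The law $T=0$, $Q=1/2$ shows that $V_s$ is at least a constant times their sum. Hence one fixed admissible law eventually has objective at least $(1-\varepsilon/2)V_s$. We modify it as follows, always keeping the class prior.

1. At each kink, split $Q$ between the two adjacent slopes, preserving its conditional mean. This preserves (1) and, by convexity, does not decrease the objective.
2. Clip $T$ to $[-1,1]$, which does not increase $(Q-\bar Y)T$. Then replace $T$ by $\mathbb E[T\mid Y,Q]$. The law is still admissible and now has finite support.
3. Let $t_0\in(0,1]$ be the smallest absolute value of a kink. Mix in a little of the law $T=Yt_0/2$, $Q=1/2$, which makes (1) strict.
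4. Move each value of $T$ slightly into the interior of the piece with slope $Q$, staying in $[-\kappa,\kappa]$. Mix in a little mass so that each resulting value, and each of $\pm\kappa$, occurs with both labels. Small enough changes keep (1) strict.
5. Mix with the law $T=-Y\kappa$ for PN, $T=\kappa$ for PU, or $T=-\kappa$ for NU learning, with $Q=\Psi'(T)$. This law makes the left side of (1) positive and has the largest objective possible for $Q\in[0,1]$. A suitable mixing weight thus gives equality in (1) without decreasing the objective.

We can arrange that the objective remains at least $(1-\varepsilon)V_s$. Let $t_j$ be the values of $T$, let $q_j=\Psi'(t_j)$, and put $\mu_{jy}=(1-\varepsilon)P(T=t_j,Y=y)>0$. Then
$$\sum_{j,y}\mu_{jy}(q_j-\bar y)t_j=0. \tag{8}$$

*Step 2: a penalty that enforces the code.* Take $\mathcal C\subset\mathbb R^D$ from Lemma 6, with a parameter $\varepsilon'\le\varepsilon$ so small that no kink is within $B\varepsilon'$ of any $t_j$. Eventually $d\ge D+1$. We use only features in the unit ball of a subspace $\mathbb R\times\mathbb R^D$, and choose one input for each feature used. Projecting onto this subspace does not change the risk, so we may write
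$$w=(Ar,\ bv),\qquad A=\sqrt{\kappa B}>1,\quad b=\sqrt{B^2-\kappa B},$$
with $r\in\mathbb R$ and $v\in\mathbb R^D$. For $c\in\mathcal C$, the vector $w_c=(A,bc)$ has norm $B$.

Describe the polytope $\operatorname{conv}\mathcal C$ by finitely many inequalities $\langle f_l,v\rangle\le\tau_l$. Let $\Xi$ be the list of vectors
$$\pm(t_0/A,\,0),\qquad\big((1+\delta\tau_l)/A,\ -\delta f_l/b\big).$$
Choose $\delta>0$ so small that all have norm at most one and $1+\delta\tau_l>0$. Define
$$\begin{aligned}J(w)&=\sum_{\xi\in\Xi}\psi(\langle w,\xi\rangle)-2\psi(0)\\
&=\big[\psi(rt_0)+\psi(-rt_0)-2\psi(0)\big]+\sum_l\psi\big((1+\delta\tau_l)r-\delta\langle f_l,v\rangle\big).\end{aligned}$$
Then $J\ge0$ and $J(w_c)=0$. Conversely, if $J(w)=0$, the bracket forces $|r|\le1$, and the remaining terms force $\langle f_l,v\rangle\le\tau_l$. By compactness, $J$ has a positive lower bound on the part of the ball where $\operatorname{dist}(v,\operatorname{conv}\mathcal C)\ge\varepsilon$. This bound does not depend on the sample sizes.

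*Step 3: the distributions.* For $c\in\mathcal C$, define a joint law with two parts. In the first, for each $j$, label $y$, index $i\le D$ and sign $\pm$, give label $y$ and feature
$$\big(t_j/A,\ \pm\sqrt{1-\kappa/B}\;e_i\big)\quad\text{the mass}\quad\frac{\mu_{jy}\pm h_{jy}Dc_i}{2D}.$$
Here $e_i$ is the $i$th coordinate vector, and the numbers $h_{jy}\to0$ are chosen in Step 4. These features have norm at most one. In the second part, of mass $\varepsilon$, draw $Y$ with prior $\pi$ and use the feature $Y\xi$, with $\xi$ uniform on $\Xi$. The overall class prior is $\pi$.

The scores in the first part are $rt_j\pm(B-\kappa)v_i$. Bound each loss below by its tangent at $t_j$. The bound is exact at $w_c$, by the choice of $\varepsilon'$, and the terms in $r-1$ cancel by (8). Hence the risk $R_c$ satisfies
$$R_c(w)-R_c(w_c)\ge(B-\kappa)\,S\,(1-\langle v,c\rangle)+\frac{\varepsilon}{|\Xi|}J(w),\qquad S=\sum_{j,y}h_{jy}(\bar y-q_j). \tag{9}$$

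*Step 4: the perturbation.* An observation from sample $a\in\{+,-,{\rm u}\}$ falls in cell $(j,i,\pm)$ with probability $(\alpha_{aj}\pm\beta_{aj}Dc_i)/(2D)$, where
$$(\alpha_{+j},\beta_{+j})=\frac{(\mu_{j+},h_{j+})}\pi,\qquad(\alpha_{-j},\beta_{-j})=\frac{(\mu_{j-},h_{j-})}{1-\pi},$$
$$(\alpha_{{\rm u}j},\beta_{{\rm u}j})=(\mu_{j+}+\mu_{j-},\ h_{j+}+h_{j-}).$$
The $\beta_{aj}$ of the two available samples can be chosen freely, and they determine the $h_{jy}$. Summing over those two samples, $S=\sum_{a,j}k_{aj}\beta_{aj}$ with the following coefficients.

| Setting | First sample | Second sample |
|---|---|---|
| PN | $k_{+j}=\pi(1-q_j)$ | $k_{-j}=-(1-\pi)q_j$ |
| PU | $k_{+j}=\pi$ | $k_{{\rm u}j}=-q_j$ |
| NU | $k_{-j}=-(1-\pi)$ | $k_{{\rm u}j}=1-q_j$ |

Set
$$\sigma^2=\sum_{a,j}\frac{\alpha_{aj}k_{aj}^2}{n_a},\qquad\beta_{aj}=\frac{\alpha_{aj}k_{aj}}{n_a\sigma}.$$
The quantity $\sigma^2$ is $1-\varepsilon$ times the objective of Step 1. Therefore
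$$S=\sigma\ge(1-\varepsilon)\sqrt{V_s},\qquad\sum_{a,j}\frac{n_a\beta_{aj}^2}{\alpha_{aj}}=1. \tag{10}$$
We have $\sigma\to0$, and (10) implies that all $\beta_{aj}$ and $h_{jy}$ tend to zero. The masses in Step 3 are thus eventually positive.

Let $v'$ be the projection of $v$ onto $\operatorname{conv}\mathcal C$. Eventually, for all $w$ in the ball and all $c$,
$$R_c(w)-R_c(w_c)\ge(B-\kappa)\,\sigma\,(1-\langle v',c\rangle-\varepsilon). \tag{11}$$
If $\|v-v'\|\le\varepsilon$, this follows directly from (9). Otherwise the penalty in (9) is bounded away from zero, while all other terms in (9) and (11) are $O(\sigma)$.

*Step 5: the Gaussian limit.* Draw $c$ uniformly from $\mathcal C$. Reveal the part and cell of each observation, which can only help the learner. Relative to the law $P_0$ with $h=0$, the likelihood ratio is
$$\Lambda_c=\prod_o(1+\langle c,\eta_o\rangle).$$
Here $\eta_o=\pm D(\beta_{aj}/\alpha_{aj})e_i$ for an observation of sample $a$ in cell $(j,i,\pm)$, and $\eta_o=0$ in the second part.

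Under $P_0$, the $\eta_o$ are independent, centered and uniformly small. By (10), their covariances sum to $DI_D$. The Lindeberg theorem gives $\sum_o\eta_o\Rightarrow\sqrt D\,z$ with $z$ standard Gaussian, and $\sum_o\langle c,\eta_o\rangle^2\to D$ in probability. Expanding the logarithm, jointly over the finite set $\mathcal C$,
$$\Lambda_c\ \Rightarrow\ \exp\big(\sqrt D\langle c,z\rangle-D/2\big).$$
These limits are the likelihood ratios of the model in Lemma 6. Also $\mathbb E_0\Lambda_c^2\le e^D$, so the ratios are uniformly integrable.

The largest expected correlation of an estimator with values in $\operatorname{conv}\mathcal C$ is
$$\mathbb E_0\max_{c'\in\mathcal C}\frac1{|\mathcal C|}\sum_c\Lambda_c\langle c',c\rangle .$$
It therefore converges to its Gaussian counterpart, which is at most $\frac12+\varepsilon$. Since $w_c$ lies in the ball, averaging (11) and using (10) gives
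$$\mathcal M_s\ge(B-\kappa)(1-\varepsilon)\big(\tfrac12-2\varepsilon-o(1)\big)\sqrt{V_s}.$$
Let $\varepsilon\downarrow0$ and $\kappa\downarrow1$. □

**Proof of Theorem 2.** Theorem 7 is (3). The law $T=0$, $Q=1/2$ shows that $nV_s$ is bounded below by a positive constant. If $\dim\mathcal H=o(\sqrt n/\ln n)$, the last term in Theorem 5 is therefore $o(\sqrt{V_s})$ for each fixed $\varepsilon$, which proves (4). In the other two cases $1/n_{\rm u}=o(V_s)$, and (4) follows from Theorem 4. □

**Proof of Theorem 1.** By (5), $V_{\rm pu}/v_+\to1$. By (6), $V_{\rm pn}/v_+$ is a continuous function of $v_-/v_+$. Hence $\sqrt{V_{\rm pu}/V_{\rm pn}}$ tends to a limit $\alpha$ that depends only on $\pi$ and $\rho$. Comparison 2 shows that $\alpha<1$ if $\rho>\Gamma(\pi)$, and $\alpha>1$ if $\rho<\Gamma(\pi)$.

In the first case, Theorem 2 gives
$$\limsup\frac{W(\hat w_{\rm pu})}{\mathcal M_{\rm pn}}\le\frac{B\alpha}{B-1}<1\qquad\text{for }B>\frac1{1-\alpha}.$$
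In the second case, under the dimension condition of (c), it gives
$$\liminf\frac{\mathcal M_{\rm pu}}{W(\hat w_{\rm pn})}\ge\frac{(B-1)\alpha}B>1\qquad\text{for }B>\frac\alpha{\alpha-1}.$$
Exchanging the labels replaces $(\pi,\rho)$ with $(1-\pi,1/\rho)$ and gives the NU statements. This proves (a) and (c).

For (b), note that $\Gamma\le1$, with equality only at $1/2$. If both conditions in (a) fail, then $1=\rho\cdot\rho^{-1}\le\Gamma(\pi)\Gamma(1-\pi)$. This forces $\pi=1/2$, and then $\rho=1$. □

## 7. Conclusions

For polygonal losses and rich classes of hyperplanes, we determined the minimax errors of PN, PU and NU learning asymptotically, within a factor $B/(B-1)$, under the dimension conditions of Theorem 2. With the double hinge loss, a large radius and abundant U data, PU or NU learning improves on every PN learner except at one balanced point. The corresponding constants for strictly convex losses, and for learners whose output may leave the function class, are not determined here.

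## References

Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101, 2006.

Bertsekas, D. P. Stochastic optimization problems with nondifferentiable cost functionals. *Journal of Optimization Theory and Applications*, 12, 1973.

Coudray, O., Keribin, C., Massart, P., and Pamphile, P. Risk bounds for positive-unlabeled learning under the selected at random assumption. *Journal of Machine Learning Research*, 24, 2023.

du Plessis, M. C., Niu, G., and Sugiyama, M. Convex formulation for learning from positive and unlabeled data. In *ICML*, 2015.

Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NIPS*, 2016.

Hirose, Y., Irobe, H., and Kanamori, T. Generalized distribution-free semi-supervised learning with risk rewrite. arXiv:2607.11947, 2026.

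Kiryo, R., Niu, G., du Plessis, M. C., and Sugiyama, M. Positive-unlabeled learning with non-negative risk estimator. In *NIPS*, 2017.

Kontorovich, A. and Pinelis, I. Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. *Annals of Statistics*, 47, 2019.

Mansouri, F. and Ben-David, S. Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354, 2025.

Merhav, N., Guo, D., and Shamai, S. Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions. *IEEE Transactions on Information Theory*, 56, 2010.

Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*. MIT Press, 2012.

Niu, G., du Plessis, M. C., Sakai, T., and Sugiyama, M. Theoretical comparisons of learning from positive-negative, positive-unlabeled, and negative-unlabeled data. Preprint, 2016a.

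Niu, G., du Plessis, M. C., Sakai, T., Ma, Y., and Sugiyama, M. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. In *NIPS*, 2016b.

Patrini, G., Nielsen, F., Nock, R., and Carioni, M. Loss factorization, weakly supervised learning and label noise robustness. In *ICML*, 2016.

Sakai, T., du Plessis, M. C., Niu, G., and Sugiyama, M. Semi-supervised classification based on classification from positive and unlabeled data. In *ICML*, 2017.

Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11, 2010.

Shannon, C. E. Probability of error for optimal codes in a Gaussian channel. *Bell System Technical Journal*, 38, 1959.
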